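# Spectral phase discrepancies in the Toeplitz matrices of two unitary matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K\times K$ Toeplitz matrices with symbols $(1+tz)^{N_1}(1+t/z)^{N_2}$ and $(1-tz)^{-N_1}(1-t/z)^{-N_2}$, where $0<t<1$ is fixed and the positive integers $N_1,N_2$ grow proportionally to $K$. For the second symbol we assume $t^2<\lim N_1/N_2<t^{-2}$. We find the exponential rates of the smallest singular value and of the smallest eigenvalue at every coupling. If $\lim N_1/N_2\neq1$, the smallest singular value, the smallest eigenvalue and the determinant leave their weak coupling behaviour at three different couplings, in this order, and the first two transitions are of second order. The first lies exactly on the curve where Santilli and Tierz placed a second order transition of the free energy, which is in fact analytic there. We also obtain double-scaling limits at both spectral transitions.

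**Contents.** 1. Introduction. 2. Toeplitz matrices at finite size. 3. Large $K$ limit. 4. Outlook. A. Solution at large $K$. B. Spectral rates. C. Double-scaling limit.

## 1. Introduction

The partition function of a unitary matrix model is a Toeplitz determinant, and its phase transitions are usually studied without further reference to the matrix. A determinant, however, is both the product of the eigenvalues and, in modulus, the product of the singular values. In this work we show that these two sets of factors can have phase transitions of their own, at couplings where the free energy has none.

Our starting point is a discrepancy reported by Santilli and Tierz [ST]. They considered unitary models with an asymmetry parameter $v$, one of which equals the Meixner ensemble with a hard wall. The Meixner ensemble has a third order transition on a curve that depends on $v$ [J, CP]. A complex saddle point on the unit circle gave instead a second order transition, on a curve independent of $v$. Equal partition functions have equal free energies, so this second curve cannot be a singularity of the free energy. We ask whether anything happens on it at all.

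The answer is that a second order transition does take place exactly there, in the smallest singular value of the Toeplitz matrix. The smallest eigenvalue has another one, on a third curve. For the bottom of the spectrum, this also settles a question in the Outlook of [ST], namely whether the transition of the determinant comes with a spectral change.

Fix $0<t<1$. Let $\epsilon=+1$ for the *$E$-model* and $\epsilon=-1$ for the *$H$-model*. For positive integers $N_1,N_2$ put
$$\sigma(z)=(1+\epsilon tz)^{\epsilon N_1}(1+\epsilon t/z)^{\epsilon N_2}=\sum_l\sigma_lz^l,\qquad T_K=(\sigma_{i-j})_{i,j=0}^{K-1}.$$
By the identities of Heine and Gessel [G],
$$\mathcal Z_K:=\det T_K=\int_{U(K)}\det\sigma(U)\,dU=\sum_\varkappa \mathfrak s_\varkappa(\underbrace{t,\dots,t}_{N_1})\,\mathfrak s_\varkappa(\underbrace{t,\dots,t}_{N_2}).\tag{1.1}$$
Here $\mathfrak s_\varkappa$ is the Schur polynomial, and the partition $\varkappa$ has at most $K$ columns in the $E$-model and at most $K$ rows in the $H$-model. Thus $1\le\mathcal Z_K\uparrow\mathcal Z_\infty=(1-t^2)^{-N_1N_2}$.

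**Standing assumptions.** In all asymptotic statements $K\to\infty$ with
$$N_1/K\to n_1=\gamma(1-v),\qquad N_2/K\to n_2=\gamma(1+v),\qquad\gamma>0,\quad0\le v<1.\tag{1.2}$$
In the $H$-model we also assume $v<(1-t^2)/(1+t^2)$. Negative $v$ is covered by transposition.

The critical couplings of the smallest singular value, the smallest eigenvalue and the determinant turn out to be
$$\gamma_{\rm sv}=\frac{1-t^2}{2t(\epsilon t+1)},\qquad
\gamma_{\rm ev}=\frac{1-t^2}{2t\big(\epsilon t+\sqrt{1-v^2(1-t^2)}\big)},\qquad
\gamma_{\det}=\frac{1-t^2}{2t\big(\epsilon t+\sqrt{1-v^2}\big)}.\tag{1.3}$$
They coincide for $v=0$, while $\gamma_{\rm sv}<\gamma_{\rm ev}<\gamma_{\det}$ for $v>0$. The value $\gamma_{\rm sv}=(1-\epsilon t)/2t$ is the critical curve of [ST] in both models.

Much is known about the determinant. The value $\gamma_{\det}$ comes from the shape theorems of [J, S]. The free energy of the $E$-model was computed in [CP], with finer asymptotics in [BCMS], and the symmetric $H$-model was solved in [Ba]. We rederive the free energy only because the spectral rates require it.

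For a fixed symbol, the spectra of Toeplitz matrices are a classical subject [KMS, SS, BS]. Böttcher and Widom [BW] treated the smallest eigenvalue for the symbol $|1-z|^{2N}$, sending first $K$ and then $N$ to infinity. For Hermitian forms with exponentially varying weights, the distribution of the logarithms of the eigenvalues is studied in [Be, CM, F]. These results do not cover a non-real symbol whose exponents grow with $K$, and we know of no earlier asymptotics for the bottom of the spectrum in that regime.

## 2. Toeplitz matrices at finite size

### 2.1. Prologue: an exact evaluation

The separation of thresholds can be seen by hand in the $E$-model with $N_1=1$. Then $T_K$ is a Hessenberg matrix, its diagonal cofactors factorize, and
$$\mathcal Z_K=\sum_{l=0}^K\binom{N_2+l-1}{l}t^{2l},\qquad \operatorname{tr}T_K^{-1}=\frac1{\mathcal Z_K}\sum_{j=0}^{K-1}\mathcal Z_j\,\mathcal Z_{K-1-j}.$$
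The ratio $\mathcal Z_K/\mathcal Z_\infty$ is a negative binomial distribution function with mean $\bar m=N_2t^2/(1-t^2)$. As $K$ decreases, the determinant begins to drop at $K\approx\bar m$. The trace of the inverse becomes exponentially smaller than $\mathcal Z_\infty$ already below $K\approx2\bar m$, where $j$ and $K-1-j$ can no longer both exceed $\bar m$.

### 2.2. Total positivity

Write $\theta=z\,d/dz$ and $f(z)=\sigma(-z)=1/(A(z)B(z))$, where
$$A(z)=(1-\epsilon tz)^{-\epsilon N_1}=\sum_{l\ge0}a_lz^l,\qquad B(z)=(1-\epsilon t/z)^{-\epsilon N_2}=\sum_{l\ge0}b_lz^{-l}.$$
Both series have nonnegative coefficients. Both converge on the interval $I$, defined as $(t,1/t)$ in the $E$-model and $(0,\infty)$ in the $H$-model. We set
$$\mu_1=\theta\log A=\frac{N_1tz}{1-\epsilon tz},\qquad\mu_2=-\theta\log B=\frac{N_2t}{z-\epsilon t},\qquad g=\frac AB,\qquad\Delta=(1-\epsilon tz)(1-\epsilon t/z).$$

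The bi-infinite Toeplitz matrices of $1+tz^{\pm1}$ and $(1-tz^{\pm1})^{-1}$ are totally nonnegative, meaning that all their minors are nonnegative. By the Cauchy–Binet formula, so is $T_K$. Since $T_K$ is invertible, its eigenvalues are positive, and the matrix
$$M_K(i,j)=(-1)^{i+j}\,T_K^{-1}(i,j)$$
is totally nonnegative as well [P]. It is the inverse of the Toeplitz matrix of $f$. We denote the eigenvalues of $T_K$ by $\lambda_1\le\lambda_2\le\cdots$ and its singular values by $s_1\le s_2\le\cdots$.

Let $\eta_k=\mathcal Z_{k+1}/\mathcal Z_k$, with $\mathcal Z_0=1$. Let $Q_k=\sum_iq_{k,i}z^i$ and $P_k=\sum_ip_{k,i}z^i$ have as coefficients the first and the last column of $\eta_kM_{k+1}$. These coefficients are nonnegative, $q_{k,0}=p_{k,k}=1$, and
$$[z^j]fQ_k=\eta_k\delta_{j0},\qquad[z^j]fP_k=\eta_k\delta_{jk}\qquad(0\le j\le k).\tag{2.1}$$
With $x_k=q_{k,k}$ and $y_k=p_{k,0}$, these relations give the Szegő–Baxter recursion [Bx]
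$$Q_k=Q_{k-1}+x_kzP_{k-1},\qquad P_k=zP_{k-1}+y_kQ_{k-1},\qquad\eta_k=\eta_{k-1}(1-x_ky_k).\tag{2.2}$$
Hence $0\le x_ky_k<1$ for $k\ge1$, and $\eta_k$ decreases to $1$. The coefficients of $Q_k$ and $z^{-k}P_k$ increase with $k$. Their limits are those of $A$ and $B$, because the inverses of the finite sections converge strongly for a continuous nonvanishing symbol of winding number zero [BS, Ch. 2].

The formula for the inverse of a bordered matrix, together with the persymmetry $M_{k+1}(i,j)=M_{k+1}(k-j,k-i)$, gives
$$M_K(i,j)=\sum_{k<K}\eta_k^{-1}p_{k,i}\,q_{k,k-j}.\tag{2.3}$$
Our basic quantity is, for $r>0$,
$$W_K(r):=\sum_{i,j}M_K(i,j)\,r^{i-j}=\sum_{k<K}\frac{P_k(r)Q_k(r)}{\eta_kr^k}=\frac{(Q_K\,\theta P_K-P_K\,\theta Q_K)(r)}{\eta_Kr^K}.\tag{2.4}$$
The last equality is the Christoffel–Darboux formula, which follows from (2.2) by induction. The same kernel was used by Baik and Rains [BR, §5] for last passage percolation with two boundary sources. That interpretation motivates Lemma 2.2 below, although our proofs do not use it.

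The first lemma explains why singular values and eigenvalues can behave differently.

**Lemma 2.1.** *For every $K\geq1$,*
$$K^{-1}W_K(1)\le s_1^{-1}\le W_K(1),\qquad K^{-2}\inf_{r>0}W_K(r)\le\lambda_1^{-1}\le\inf_{r>0}W_K(r).$$

*Proof.* The norm and the spectral radius of a nonnegative matrix are at most the sum of its entries, and $(M_K(i,j)r^{i-j})$ is similar to $M_K$. This gives the upper bounds. Testing on the constant vector gives the lower bound on $s_1^{-1}$.

For the remaining bound write $M=M_K$ and $e_d=\max_{i-j=d}M(i,j)$. From (2.3) and persymmetry we get Trench's recursion [T],
$$M(i,j)-M(i-1,j-1)=\eta_K^{-1}(q_{K,i}\,p_{K,K-j}-p_{K,i}\,q_{K,K-j}).$$
Up to a positive factor and the order of the rows, this is the minor of $M_{K+1}$ in rows $i,K-j$ and columns $0,K$. It is therefore nonnegative for $i+j\le K$ and nonpositive for $i+j\ge K$. So every entry with $i+j\in\{K-2,K-1\}$ is maximal on its diagonal.

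Given $|d|\le K-2$, choose $i-j=d$ with $i+j\in\{K-3,K-2\}$. Then
$$e_{d+1}e_{d-1}=M(i+1,j)M(i,j+1)\le M(i,j)M(i+1,j+1)\le e_d^2.$$
The sequence $e_d$ has no internal zeros. Indeed, $M(i,i)>0$ by (2.3), and $M(i+1,j)M(i,i)\le M(i,j)M(i+1,i)$ for $j<i$, with the transposed inequality above the diagonal.

Since $e_1e_{-1}\le e_0^2$, there is $r>0$ with $e_1r\le e_0$ and $e_{-1}/r\le e_0$. Log-concavity then gives $e_dr^d\le e_0$ for all $d$, so that $W_K(r)\le K^2e_0\le K^2/\lambda_1$. ∎

Put $U_k=Q_k/A$ on $(0,\sup I)$ and $V_k=z^{-k}P_k/B$ on $(\inf I,\infty)$. Both are positive and increase to $1$ as $k\to\infty$.

**Lemma 2.2.** *The function $U_k$ is nonincreasing and $V_k$ is nondecreasing. If $r<s$ lie in $I$ and*
$$\chi:=\Big(\frac rs\Big)^k\frac{g(s)}{g(r)}=\exp\int_r^s(\mu_1+\mu_2-k)\frac{du}u<1,$$
*then $1-U_k(r)\le\chi$, $\ 1-V_k(s)\le\chi$ and $\ 1-\eta_k^{-1}\le\chi/(1-\chi)^2$.*

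*Proof.* By (2.4), $P_l/Q_l$ is nondecreasing on $(0,\infty)$. Hence
$$U_k=\prod_{l\ge k}\big(1+x_{l+1}zP_l/Q_l\big)^{-1}$$
is nonincreasing, and the argument for $V_k$ is the same. By (2.2),
$$U_l-U_{l-1}=x_lz^lg^{-1}V_{l-1},\qquad V_l-V_{l-1}=y_lz^{-l}g\,U_{l-1}.\tag{2.5}$$
For $l>k$ this gives $(U_l-U_{l-1})(r)\le\chi\,(U_l-U_{l-1})(s)$. Summing over $l$ proves the first bound, and the second is analogous. Using both in (2.5), we obtain
$$x_ly_l\le\chi(1-\chi)^{-2}\,(U_l-U_{l-1})(s)\,(V_l-V_{l-1})(r).$$
The third bound follows from $1-\eta_k^{-1}\le\sum_{l>k}x_ly_l$. ∎

## 3. Large $K$ limit

This section states the results, under the standing assumptions. The proofs are in the Appendices.

### 3.1. Exponential rates

Let $m_i=\lim\mu_i/K$ and $D=m_1+m_2-1$. On $I$, the function $D$ decreases strictly up to
$$r_*=\frac{\sqrt{n_2}+\epsilon t\sqrt{n_1}}{\sqrt{n_1}+\epsilon t\sqrt{n_2}}\ \ge1$$
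and increases strictly afterwards. Let $r_0\in I$ be the unique solution of $m_1=m_2$. Then
$$D(1)=\frac\gamma{\gamma_{\rm sv}}-1,\qquad D(r_0)=\frac\gamma{\gamma_{\rm ev}}-1,\qquad D(r_*)=\frac\gamma{\gamma_{\det}}-1.\tag{3.1}$$
The outer identities follow by substitution. For the middle one, eliminating $r$ from $m_1=m_2=\frac12$ gives $t^2(2n_1+\epsilon)(2n_2+\epsilon)=1$, whose positive root in $\gamma$ is $\gamma_{\rm ev}$.

With $D_+=\max(D,0)$, define
$$h=\frac14\min_I\Delta D_+^2,\qquad\mathcal R=\int_0^t\frac{2\,h(t')}{t'(1-t'^2)}\,dt',\tag{3.2}$$
where $\gamma$ and $v$ are fixed in the integral. We also need two functions $\xi_\pm$ on $(0,\infty)$.

For $\gamma\le\gamma_{\det}$, let $r_-\le r_+$ be the endpoints of the interval $\{r\in I:D(r)\le0\}$. In the $H$-model they may be $0$ or $\infty$. Put
$$\xi_\pm(r)=\begin{cases}m_1(r),&r\le r_\pm,\\1-m_2(r),&r\ge r_\pm.\end{cases}\tag{3.3}$$
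For $\gamma\ge\gamma_{\det}$, we show in Appendix A that the minimum in (3.2) is attained at a unique point $c$. Put
$$\xi_+=\xi_-=\tfrac12(1+m_1-m_2-\omega),\qquad\omega(r)=\operatorname{sgn}(r-c)\,\frac{\sqrt{\Delta^2D^2-4h\Delta}}{\Delta}.\tag{3.4}$$
The two definitions agree at $\gamma_{\det}$. Finally let
$$\Lambda(r)=\int_0^r\xi_+\frac{du}u+\int_r^\infty(1-\xi_-)\frac{du}u+2\mathcal R-\gamma\,\partial_\gamma\mathcal R.\tag{3.5}$$

**Theorem 3.1.** *For every $\gamma>0$,*
$$\frac{\log s_1}K\to-\Lambda(1),\qquad\frac{\log\lambda_1}K\to-\min_{r>0}\Lambda(r),\qquad\frac1{K^2}\log\frac{\mathcal Z_K}{\mathcal Z_\infty}\to-\mathcal R.$$
*Moreover $\mathcal R=0$ for $\gamma\le\gamma_{\det}$, and $\mathcal R\asymp(\gamma-\gamma_{\det})^3$ as $\gamma\downarrow\gamma_{\det}$.*

The natural reference values for $s_1$ and $\lambda_1$ are their limits for a fixed symbol, namely $f(1)=\min_{|z|=1}|\sigma|$ and $\max_If$. We measure the departure from them by
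$$\mathcal S(\gamma)=\lim\frac1K\log\frac{s_1}{f(1)},\qquad\mathcal E(\gamma)=\lim\frac1K\log\frac{\lambda_1}{\max_If}.$$

### 3.2. Phase transition: symmetric case

**Theorem 3.2.** *Let $v=0$. Then $\mathcal S=\mathcal E$, and this function vanishes for $\gamma\le\gamma_{\det}$ and is positive for $\gamma>\gamma_{\det}$. As $\delta=\gamma/\gamma_{\det}-1\downarrow0$,*
$$\mathcal S\sim\frac43\,\frac{1-\epsilon t}{\sqrt{1+\epsilon t}}\;\delta^{3/2}.$$

Here the spectral transition coincides with the Gross–Witten–Wadia transition. This is what one expects for $N_1=N_2$, where $1/W_K(1)$ is the Christoffel function of a positive weight at the point where the gap opens.

### 3.3. Phase transition: general case

At each spectral threshold consider $\nu_1=\theta m_1$ and $\nu_2=-\theta m_2$. Their values are
$$\nu_{1,2}=\frac{1\mp v}{2(1-\epsilon t)}\ \text{ at }(r,\gamma)=(1,\gamma_{\rm sv}),\qquad\nu_{1,2}=\frac12+\frac{\epsilon}{4\gamma_{\rm ev}(1\mp v)}\ \text{ at }(r_0,\gamma_{\rm ev}).$$
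In either case set $\alpha=\min(\nu_1,\nu_2)>0$ and $\beta=|\nu_1-\nu_2|$. Note that $\beta>0$ exactly when $v>0$.

**Theorem 3.3.** *Let $v>0$.*

*(i) $\mathcal S=0$ for $\gamma\le\gamma_{\rm sv}$ and $\mathcal S>0$ for $\gamma>\gamma_{\rm sv}$. On $[\gamma_{\rm sv},\gamma_{\det}]$ we have $\mathcal S=\int_1^{r_-}D\,du/u$. As $\delta=\gamma/\gamma_{\rm sv}-1\downarrow0$,*
$$\mathcal S=\frac{1-\epsilon t}{2v}\,\delta^2+O(\delta^3).$$

*(ii) $\mathcal E=0$ for $\gamma\le\gamma_{\rm ev}$ and $\mathcal E>0$ for $\gamma>\gamma_{\rm ev}$. As $\delta=\gamma/\gamma_{\rm ev}-1\downarrow0$, with $\alpha,\beta$ taken at $(r_0,\gamma_{\rm ev})$,*
$$\mathcal E=\Big(\frac1{2\beta}+\frac1{4\alpha}\Big)\delta^2+O(\delta^3).$$

Both transitions are thus of second order. Their coefficients diverge as $v\to0$, where the exponent changes to $3/2$. For $v>0$ there are four regimes:

| coupling | $\mathcal S$ | $\mathcal E$ | $\mathcal R$ |
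|---|---|---|---|
| $\gamma\le\gamma_{\rm sv}$ | $0$ | $0$ | $0$ |
| $\gamma_{\rm sv}<\gamma\le\gamma_{\rm ev}$ | $>0$ | $0$ | $0$ |
| $\gamma_{\rm ev}<\gamma\le\gamma_{\det}$ | $>0$ | $>0$ | $0$ |
| $\gamma>\gamma_{\det}$ | $>0$ | $>0$ | $>0$ |

### 3.4. Double-scaling limit

Let $\phi_a$ be the centred Gaussian density of variance $a$. Let $\mathsf G_a$ be convolution with $\phi_a$ on $L^2(\mathbb R)$, with $\mathsf G_0$ the identity. For $L\in\mathbb R$, and $\alpha,\beta$ taken at the threshold under consideration, define
$$\mathcal K_L=\mathsf G_\alpha\,\mathbf 1_{(-\infty,L]}\,\mathsf G_\beta\,\mathbf 1_{[0,\infty)}\,\mathsf G_\alpha .$$

**Theorem 3.4.** *Fix $j\ge1$ and $L\in\mathbb R$, and suppose that*
$$K=\mu_1(r_K)+\mu_2(r_K)+(L+o(1))\sqrt K.$$

*(i) If $r_K=1$, then $f(1)/s_j$ converges to the $j$-th largest singular value of $\mathcal K_L$.*

*(ii) If $r_K$ is the maximum point of $f$ on $I$, then the nonzero eigenvalues of $\mathcal K_L$ are positive, and $(\max_If)/\lambda_j$ converges to the $j$-th largest of them.*

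*Eigenvalues are counted with algebraic multiplicity, and finite lists are completed with zeros.*

Let $\rho_K(\varphi)$ be the normalized one-point density of the unitary integral (1.1). It is complex when $N_1\ne N_2$.

**Corollary 3.5.** *If $\gamma<\gamma_{\rm sv}$ then $s_1/f(1)\to1$, and if $\gamma<\gamma_{\rm ev}$ then $\lambda_1/\max_If\to1$. For every $\gamma$,*
$$2\pi\rho_K(\pi)=\frac{\sigma(-1)}K\sum_{i,j}\big|T_K^{-1}(i,j)\big|\ \longrightarrow\ \Big(1-\frac\gamma{\gamma_{\rm sv}}\Big)_+.$$

The last identity explains the curve of [ST]. That curve was located by the vanishing of the weak coupling density at $\varphi=\pi$, and this value of the density measures the size of $T_K^{-1}$.

## 4. Outlook

We have treated only the bottom of the spectrum. Since $\det(T_K+x)$ is the Toeplitz determinant of $\sigma+x$, the distribution of all the numbers $K^{-1}\log\lambda_j$ should be governed by a two-cut problem. Non-integer exponents, for which total positivity can fail, remain open, as does the $H$-model with $v\ge(1-t^2)/(1+t^2)$.

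For $v=0$ the operator $\mathcal K_L$ vanishes when $L\le0$. We expect, but have not proved, that a finer window of width $K^{1/3}$ around $L=0$ is described by the Painlevé II functions of [BR].

## Appendix A. Solution at large $K$

Nothing in this Appendix depends on the sign of $v$. Transposition exchanges $N_1\leftrightarrow N_2$, $z\leftrightarrow1/z$ and $Q_k\leftrightarrow z^{-k}P_k$, so it suffices to study $Q_K$.

### A.1. A Riccati equation

The linear system behind the next lemma is the isomonodromic system of bi-orthogonal polynomials with a semi-classical weight [FW]. We derive the form that we need. Put
$$X_K=\mu_1-\theta\log Q_K,\qquad D_K=\mu_1+\mu_2-K,\qquad h_K=t(N_2+\epsilon K)(N_1t-q_{K,1}).$$
Since $0\le q_{K,1}\le a_1=N_1t$, we have $|h_K|\le t^2N_1(N_2+K)$.

**Lemma A.1.** *There are a real constant $\tau$ and a real polynomial $\ell=\ell_0+\ell_1z$, with $|\tau\ell_1|\le(N_1+K)(|\ell_0|+|\ell_1|)$, such that*
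$$X_K^2-D_KX_K+\frac{h_K}\Delta=\theta X_K-X_K\Big(\frac{\theta\ell}\ell-\frac{\theta\Delta}\Delta\Big)+\frac\tau\Delta\,\frac{\theta\ell}\ell.\tag{A.1}$$
*If $\ell\equiv0$, the right side is to be read as zero.*

*Proof.* We drop the index $K$ from $P$, $Q$ and $\eta$. By (2.1), on $t<|z|<1/t$ we can split $fQ=Q_-+Q_+$ and $fP=P_-+P_+$. The plus parts are analytic in $|z|<1/t$, the minus parts are analytic in $|z|>t$, and
$$Q_+=O(z^{K+1}),\quad P_+=\eta z^K+O(z^{K+1})\ \text{ at }0,\qquad Q_-=\eta+O(z^{-1}),\quad P_-=O(z^{-1})\ \text{ at }\infty.$$
The function $QP_+-PQ_+=PQ_--QP_-$ is entire, and these expansions force it to equal $\eta z^K$.

Let $Y$ have rows $(Q,Q_+/f)$ and $(P,P_+/f)$. Put $\mathcal A=(\theta Y)Y^{-1}$ and $\nabla=\theta+\mu_1-\mu_2$. Then
$$\eta z^K\mathcal A=\begin{pmatrix}\theta Q&\nabla Q_+\\\theta P&\nabla P_+\end{pmatrix}\begin{pmatrix}P_+&-Q_+\\-P&Q\end{pmatrix},\qquad\eta z^K\det\mathcal A=\theta Q\,\nabla P_+-\theta P\,\nabla Q_+.$$
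The same formulas hold with $(-Q_-,-P_-)$ in place of $(Q_+,P_+)$. So $\mathcal A$ and $\det\mathcal A$ are rational and bounded at $0$ and $\infty$, and their only poles are simple ones at the zeros of $\Delta$. Also $\operatorname{tr}\mathcal A=\theta\log\det Y=K+\mu_1-\mu_2$.

Set $\mathcal B=\mathcal A-\mu_1$. The expansions show that the first row of $\mathcal B$ vanishes at $0$ and that its first column vanishes at $\infty$. Moreover $\det\mathcal B=\det\mathcal A-\mu_1(K-\mu_2)$ has only simple poles. Consequently
$$\mathcal B_{11}=-\frac\tau\Delta,\qquad\mathcal B_{12}=\frac\ell\Delta,\qquad\operatorname{tr}\mathcal B=-D_K,\qquad\det\mathcal B=\frac{\text{const}}\Delta,$$
with $\tau$ constant and $\deg\ell\le1$. Near $0$ we have $\det\mathcal B=(q_{K,1}-N_1t)(K+\epsilon N_2)z+O(z^2)$ and $\Delta\sim-\epsilon t/z$, so the last constant is $h_K$.

The vector $(Q,P)^{\mathsf T}/A$ solves $\theta\psi=\mathcal B\psi$. If $\ell\not\equiv0$, eliminating its second component gives
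$$\theta^2U_K+\Big(D_K-\frac{\theta\ell}\ell+\frac{\theta\Delta}\Delta\Big)\theta U_K+\frac1\Delta\Big(h_K-\tau\frac{\theta\ell}\ell\Big)U_K=0.$$
This is (A.1), because $X_K=-\theta\log U_K$. If $\ell\equiv0$, then $-X_K=\mathcal B_{11}$ is an eigenvalue of $\mathcal B$, so the left side of (A.1) vanishes.

Finally, the lowest and highest coefficients in $\Delta\,\theta Q=(\Delta\mu_1-\tau)Q+\ell P$ give
$$\tau=\ell_0y_K+\epsilon t(q_{K,1}-N_1t),\qquad\ell_1=-t(N_1+\epsilon K)x_K.$$
The bound on $\tau\ell_1$ follows from $0\le x_Ky_K<1$. ∎

### A.2. Weak and strong coupling

Passing from a Riccati equation to an algebraic one is a standard step for Heine–Stieltjes polynomials [MS]. Here the positivity of the coefficients then determines both the unknown constant and the branch.

**Proposition A.2.** *We have $h_K/K^2\to h$ and, for every $r>0$,*
$$\frac1K\log Q_K(r)\to\int_0^r\xi_+\frac{du}u,\qquad\frac1K\log\frac{P_K(r)}{r^K}\to\int_r^\infty(1-\xi_-)\frac{du}u.$$

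*Proof.* The function $\xi_K=K^{-1}\theta\log Q_K$ is nondecreasing on $(0,\infty)$ with values in $[0,1]$. Near $0$ it is at most $\mu_1/K=O(r)$, by Lemma 2.2. By dominated convergence and Helly's theorem, it suffices to identify subsequential limits.

So assume that $h_K/K^2\to\tilde h$ and that $\xi_K\to\xi$ almost everywhere, with $\xi$ nondecreasing and right-continuous. We may also assume that either $\ell\equiv0$ throughout, or $\ell/(|\ell_0|+|\ell_1|)$ converges to a nonzero polynomial.

Take a compact interval in $(0,\infty)$ avoiding the zeros of $\Delta$ and of that polynomial. There the right side of (A.1) has $L^1$ norm $O(K)$. This uses the bound on $\tau\ell_1$ and the fact that $\xi_K$ has total variation at most $1$. Dividing by $K^2$, we find that $X=m_1-\xi$ satisfies
$$X^2-DX+\tilde h/\Delta=0\tag{A.2}$$
almost everywhere, and hence wherever $\Delta\ne0$.

Put $\tilde\omega=2X-D=1+m_1-m_2-2\xi$, so that $\tilde\omega^2=D^2-4\tilde h/\Delta$. We use three facts.

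(a) On $I$, the function $\tilde\omega$ can jump only downwards. It can therefore pass from negative to positive values only through a zero.

(b) If $D>0$ near $\sup I$, then $\tilde\omega>0$ near $\sup I$. If $D>0$ near $\inf I$, then $\tilde\omega<0$ near $\inf I$. In the $E$-model this holds because $m_1$, respectively $m_2$, tends to $+\infty$. In the $H$-model the hypotheses mean $n_1>1$, respectively $n_2>1$, while $\tilde\omega(\infty)\ge n_1-1$ and $\tilde\omega(0+)\le1-n_2$.

(c) In the $E$-model, $X<0$ on $(1/t,\infty)$ and $D-X=m_2-1+\xi<0$ on $(0,t)$. Indeed $m_1$, respectively $m_2$, is negative there.

*Weak coupling, $\gamma<\gamma_{\det}$.* Lemma 2.2, applied to pairs of points of $(r_-,r_+)$, gives $U_K\to1$ on $(0,r_+)$. Hence $X=0$ there, and $\tilde h=0=h$. On $(r_+,\sup I)$ we have $\tilde\omega=\pm D\ne0$, so (a) and (b) give $X=D$. Beyond $1/t$ in the $E$-model, (c) also gives $X=D$. This is (3.3).

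*Strong coupling, $\gamma\ge\gamma_{\det}$.* By (a) and (b), $\tilde\omega$ has a zero in $I$. Since $\Delta\tilde\omega^2=\Delta D^2-4\tilde h\ge0$ on $I$, we conclude that $4\tilde h=\min_I\Delta D^2=4h$.

We next show that the minimum point is unique. The quadratic polynomial $\Gamma(r)=r\Delta D$ has leading coefficient $t(n_1+\epsilon)>0$, and
$$\Gamma(0)=t(n_2+\epsilon)>0,\qquad\Gamma(\epsilon t)=n_2t(1-t^2)>0,\qquad\Gamma(\epsilon/t)=n_1(1-t^2)/t>0.$$
Two minimum points $c_1\ne c_2$ would be double zeros of the quartic $\Gamma^2-4hr^2\Delta$. This quartic would then equal $\tilde\Gamma^2$, with $\tilde\Gamma=t(n_1+\epsilon)(r-c_1)(r-c_2)$. The three points $0,\epsilon t,\epsilon/t$ lie outside $I$, so $\tilde\Gamma$ is positive there, and $r^2\Delta$ vanishes there. Thus $\tilde\Gamma=\Gamma$ at three points, and so identically. Then $D$ has two zeros in $I$, which is impossible for $\gamma\ge\gamma_{\det}$.

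Now (a) and (b) show that $\tilde\omega$ has the sign of $r-c$ on $I$. Where $\Delta<0$, the roots of (A.2) have nonpositive product, and (c) determines which of them is $X$. In all cases $\tilde\omega=\omega$, which is (3.4). ∎

### A.3. Free energy

**Proposition A.3.** *We have $K^{-2}\log(\mathcal Z_\infty/\mathcal Z_K)\to\mathcal R$ and $K^{-1}\log\eta_K\to\gamma\,\partial_\gamma\mathcal R-2\mathcal R$.*

*Proof.* Let $\langle\cdot\rangle$ be the normalized, complex, average over the eigenvalues $z_1,\dots,z_K$ of the unitary model with weight $f$. Heine's formula $Q_K(z)=\langle\prod_j(1-z/z_j)\rangle$ gives $q_{K,1}=-\langle\sum_jz_j^{-1}\rangle$. Integration by parts along the vector fields $\sum_jz_j\partial_j$ and $\sum_j\partial_j$ gives
$$\Big\langle\sum_j\mu_1(z_j)\Big\rangle=\Big\langle\sum_j\mu_2(z_j)\Big\rangle=:\Sigma,\qquad\Big\langle\sum_j\frac{\mu_2(z_j)-\mu_1(z_j)-K}{z_j}\Big\rangle=0.$$
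Substituting $\mu_1/z=N_1t+\epsilon t\mu_1$ and $\mu_2/z=\epsilon(\mu_2/t-N_2/z)$, we obtain $(1-t^2)\Sigma=h_K-N_1N_2t^2$. Since $t\,\partial_t\log\mathcal Z_K=-2\Sigma$, it follows that
$$\log\frac{\mathcal Z_\infty}{\mathcal Z_K}=\int_0^t\frac{2\,h_K(t')}{t'(1-t'^2)}\,dt'.$$
The standing assumptions persist for $t'<t$, and $h_K(t')=O(K^2t'^2)$. Dominated convergence gives the first limit.

Because its minimum point is unique, $h$ is continuously differentiable in $\gamma$. It vanishes for small $t'$, so $\mathcal R$ is differentiable too. By (2.2), the sequence $\log\mathcal Z_k$ is concave in $k$. By the first limit,
$$K^{-2}\log\big(\mathcal Z_{\lfloor\kappa K\rfloor}/\mathcal Z_\infty\big)\to-\kappa^2\mathcal R(\gamma/\kappa)\qquad(\kappa>0).$$
Slopes of convergent concave functions converge wherever the limit is differentiable. Taking $\kappa=1$ gives the second limit. ∎

## Appendix B. Spectral rates

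**Proof of Theorem 3.1.** The terms of the sum over $k$ in (2.4) increase with $k$. So $W_K(r)$ lies between the last term and $K$ times that term, and Propositions A.2 and A.3 give $K^{-1}\log W_K(r)\to\Lambda(r)$ for all $r>0$.

These functions are convex in $\log r$. The slope $\theta\Lambda=\xi_++\xi_--1$ is negative near $0$ and positive near $\infty$, so the infima converge as well. Lemma 2.1 now gives the first two limits, and Proposition A.3 gives the third.

Near the critical curve, $h(t')\asymp(\gamma/\gamma_{\det}(t')-1)_+^2$. Also $\partial_t\gamma_{\det}<0$, since $\partial_t(m_1+m_2)>0$. Inserting these facts in (3.2) proves the statements on $\mathcal R$. ∎

For $r\in I$ put
$$\Lambda_0(r)=-\lim\frac1K\log f(r)=\int_0^rm_1\frac{du}u+\int_r^\infty m_2\frac{du}u.$$
Its minimum is at $r_0$, so $\mathcal S=\Lambda_0(1)-\Lambda(1)$ and $\mathcal E=\Lambda_0(r_0)-\min\Lambda$. We claim that on $I$
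$$\Lambda\le\Lambda_0,\qquad\text{with equality at }r\text{ if and only if }D(r)\le0.\tag{B.1}$$
For $\gamma\le\gamma_{\det}$, formula (3.3) gives
$$\Lambda_0(r)-\Lambda(r)=\Big|\int_{r_*}^rD_+\frac{du}u\Big|.\tag{B.2}$$
For $\gamma>\gamma_{\det}$, the difference is the sum of the limits of $-K^{-1}\log U_K$, $-K^{-1}\log V_K$ and $K^{-1}\log\eta_K$. All three are nonnegative. The first equals $\int_0^rX\,du/u$, where $X\ge0$ by Lemma 2.2 and $X\ne0$ by (A.2). This proves (B.1).

By (3.1) and (B.1), $\mathcal S>0$ exactly when $\gamma>\gamma_{\rm sv}$, and $\mathcal E>0$ when $\gamma>\gamma_{\rm ev}$. If $\gamma\le\gamma_{\rm ev}$, then $r_0\in[r_-,r_+]$ and $\theta\Lambda(r_0)=0$, so convexity gives $\mathcal E=0$. It remains to prove the expansions.

**Proof of Theorem 3.2.** By the symmetry $r\leftrightarrow1/r$ we have $c=r_0=1$ and $\min\Lambda=\Lambda(1)$. Hence
$$\mathcal E=\mathcal S=2\int_0^1X\frac{dr}r+\gamma\,\partial_\gamma\mathcal R-2\mathcal R,$$
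and the last two terms are $O(\delta^2)$ by (3.2). With $a_*=t(\gamma+\epsilon)/\Delta(1)$, we have on $(0,1)$
$$X=\frac{2h}{\Delta D+\sqrt{\Delta^2D^2-4h\Delta}},\qquad4h=\Delta(1)\,\delta^2,\qquad\Delta D=\Delta(1)\big[\delta+a_*(r+r^{-1}-2)\big].$$
Substitute $\log r=-w\sqrt{\delta/a_*}$. Then $2X/\delta$ is bounded by $1/(1+w^2)$ and tends to $1+w^2-w\sqrt{2+w^2}$, whose integral over $(0,\infty)$ is $2\sqrt2/3$. Since $a_*\to(1+\epsilon t)/\big(2(1-\epsilon t)^2\big)$, the result follows. ∎

**Proof of Theorem 3.3.** (i) Since $r_*>1$, the integral formula is (B.2). At the threshold, $\theta D(1)=-\beta$ with $\beta=v/(1-\epsilon t)$. So $\log r_-=\delta/\beta+O(\delta^2)$ and $\mathcal S=\delta^2/(2\beta)+O(\delta^3)$.

(ii) At the threshold, $\theta D(r_0)=\nu_1-\nu_2\ne0$. Suppose that $\nu_1>\nu_2$; the other case is its mirror image. For small $\delta>0$ we have
$$d:=\log(r_0/r_+)=\delta/\beta+O(\delta^2).$$
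At $r_+$ the functions $\Lambda$ and $\Lambda_0$ have the same value, and the same slope $-(2\alpha+\beta)d+O(\delta^2)$ in the variable $\log r$. To the right of $r_+$ we have $\theta\Lambda=1-2m_2$ and $\theta\Lambda_0=m_1-m_2$. Within distance $O(\delta)$ of $r_+$, their second derivatives are therefore $2\alpha+O(\delta)$ and $2\alpha+\beta+O(\delta)$. Their minima thus differ by
$$\frac{(2\alpha+\beta)^2d^2}2\Big(\frac1{2\alpha}-\frac1{2\alpha+\beta}\Big)+O(\delta^3)=\Big(\frac1{2\beta}+\frac1{4\alpha}\Big)\delta^2+O(\delta^3).\qquad∎$$

## Appendix C. Double-scaling limit

We follow Widom's device of regarding the inverse matrix as an integral operator; see [BW, §2].

### C.1. Reduction to convergence in $L^1$

After a transposition if necessary, we have $\nu_1\ge\nu_2=\alpha$. Write $r=r_K$, $\mu_i=\mu_i(r)$ and $\mu=\mu_1+\mu_2$. Define the following sequences, extended by zero to all $l\in\mathbb Z$:
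$$\hat a(l)=\frac{a_lr^l}{A(r)},\qquad\hat b(l)=\frac{b_lr^{-l}}{B(r)},\qquad\hat q_k(l)=\frac{q_{k,l}\,r^l}{A(r)},\qquad\hat p_k(l)=\frac{p_{k,k-l}\,r^{-l}}{B(r)}.$$
The first two are binomial or negative binomial laws, with means $\mu_1,\mu_2$ and variances asymptotic to $K\nu_1,K\nu_2$. By the local central limit theorem, their rescaled densities converge to Gaussians uniformly and in $L^1$. We have $0\le\hat q_k\le\hat a$ and $0\le\hat p_k\le\hat b$, with total masses $U_k(r)$ and $V_k(r)$. By (2.3),
$$\hat M(i,j):=f(r)\,r^{i-j}M_K(i,j)=\sum_{k<K}\eta_k^{-1}\,\hat p_k(k-i)\,\hat q_k(k-j).\tag{C.1}$$
In particular $0\le\hat M\le\max\hat a=O(K^{-1/2})$.

To an array $C$ on $\mathbb Z^2$ attach the kernel
$$(u,u')\mapsto\sqrt K\;C\big(\lfloor\mu_1\rfloor+\lfloor u\sqrt K\rfloor,\ \lfloor\mu_2\rfloor+\lfloor u'\sqrt K\rfloor\big).$$
Its $L^1$ norm is $K^{-1/2}\sum|C(i,j)|$. The operator attached to $\hat M$ has the same nonzero singular values as $\hat M$. In case (ii) of Theorem 3.4 we have $\mu_1=\mu_2$, so it also has the same nonzero eigenvalues.

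The kernels attached to $\hat M$ are uniformly bounded, so convergence in $L^1$ implies convergence in Hilbert–Schmidt norm. Singular values and nonzero eigenvalues of compact operators are continuous under norm convergence. Theorem 3.4 therefore follows once we show that these kernels converge in $L^1$ to the kernel of $\mathcal K_L$. We shall use the Taylor expansion
$$g(re^{\zeta/\sqrt K})/g(r)=\exp\big(\mu\zeta/\sqrt K+\beta\zeta^2/2+o(1)\big)\qquad(\zeta\in\mathbb R\text{ fixed}).\tag{C.2}$$

### C.2. Symmetric case

Let $\beta=0$. Fix $\delta>0$ and put $k_1=\lceil\mu+\delta\sqrt K\rceil$. Apply Lemma 2.2 with $k=k_1$ to the pairs $(r,re^{\zeta/\sqrt K})$ and $(re^{-\zeta/\sqrt K},r)$, where $\zeta>0$. By (C.2), $\chi\to e^{-\delta\zeta}$. Since $\zeta$ is arbitrary, $U_k(r)$, $V_k(r)$ and $\eta_k$ tend to $1$, uniformly in $k\ge k_1$.

The terms of (C.1) with $k\ge k_1$ may thus be replaced by $\hat b(k-i)\hat a(k-j)$, with an error $o(1)$ in $L^1$. Their sum is a Riemann sum, and its kernel converges in $L^1$ to
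$$\int_{\delta\le w\le L}\phi_\alpha(w-u)\,\phi_\alpha(w-u')\,dw.$$

By (2.4), the terms with $k<k_1$ have total sum at most
$$f(r)W_{k_1}(r)\le\theta\log(P_{k_1}/Q_{k_1})(r)=k_1-\bar p-\bar q,$$
where $\bar p,\bar q$ are the means of the normalized sequences $\hat p_{k_1},\hat q_{k_1}$. These sequences are dominated by $\hat b,\hat a$ and have masses tending to $1$. The Cauchy–Schwarz inequality then gives $\bar p=\mu_2+o(\sqrt K)$ and $\bar q=\mu_1+o(\sqrt K)$. So these terms contribute at most $\delta+o(1)$ in $L^1$. Letting $\delta\to0$ yields the kernel of $\mathcal K_L$.

### C.3. General case

Let $\beta>0$. At the point $\lim r_K$ we have $D=0$ and $\theta D=\beta>0$. So this point is $r_+$, and $D(r_*)<0$. Fix $0<\delta<-D(r_*)$ and put $k_0=\lfloor(1-\delta)K\rfloor$.

Lemma 2.2, applied to two fixed points near $r_*$, shows that $1-V_k(z)$ and $1-\eta_k^{-1}$ are exponentially small, uniformly for $k\ge k_0$ and real $z$ near $r_+$. Proposition A.2 at size $k_0$ gives, for such $z$,
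$$K^{-1}\log U_{k_0}(z)\to-\int_{r_*}^z(D+\delta)_+\frac{du}u<0.$$
By monotonicity, $U_{k_0}$ is exponentially small uniformly near $r_+$. In particular the terms of (C.1) with $k\le k_0$ are negligible.

For $n>k_0$ put $\varpi_n=x_nr^n/g(r)\ge0$. Summing (2.5) over $n>k_0$ and using these estimates, we get
$$\sum_{n>k_0}\varpi_n\,(z/r)^n=(1+o(1))\,g(z)/g(r)$$
uniformly for real $z$ near $r_+$. Consider the measures with mass $\varpi_n$ at $(n-\mu)/\sqrt K$. By (C.2), their Laplace transforms converge to $e^{\beta\zeta^2/2}$. They therefore converge weakly to $\phi_\beta(w)\,dw$, with bounded exponential moments.

Iterating (2.2) gives
$$\hat q_k(l)=\hat q_{k_0}(l)+\sum_{k_0<n\le k}\varpi_n\,\hat p_{n-1}(n-l).$$
Insert this in (C.1). Up to an exponentially small error in $L^1$, we may drop $\hat q_{k_0}$, replace every $\hat p$ by $\hat b$, and replace $\eta_k$ by $1$. What remains is
$$\sum_{n>k_0}\varpi_n\sum_{n\le k<K}\hat b(k-i)\,\hat b(n-k+j).$$
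For $n=\mu+w\sqrt K$, the kernel of the inner sum converges in $L^1$, uniformly for bounded $w$, to $\int_{w\le w'\le L}\phi_\alpha(w'-u)\phi_\alpha(w-w'+u')\,dw'$. Its $L^1$ norm is $(K-n)_+/\sqrt K$, which is uniformly integrable against $\varpi$. The limiting kernel is therefore
$$\iint_{w\le w'\le L}\phi_\alpha(u-w')\,\phi_\beta(w)\,\phi_\alpha(w'-w-u')\,dw\,dw'.$$
In the variables $w'\le L$ and $w'-w\ge0$, this is the kernel of $\mathcal K_L$. This proves Theorem 3.4. ∎

### C.4. Proof of Corollary 3.5

Formula (C.1) holds for all $K$ and all $r\in I$. It bounds $\hat M$ entrywise by the doubly stochastic array $\sum_{k\in\mathbb Z}\hat b(k-i)\hat a(k-j)$. Hence $\|\hat M\|\le1$, which gives $s_1\ge f(1)$ and $\lambda_1\ge\max_If$.

By (2.3) the entries of $M_K$ increase with $K$, and so do its norm and its spectral radius. Below the relevant threshold we may therefore compare with a smaller size lying in the window of Theorem 3.4, for any fixed $L$. It remains to see that the spectral radius of $\mathcal K_L$ tends to $1$ as $L\to\infty$.

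The kernel of $\mathcal K_L$ is $\phi_{2\alpha+\beta}(u-u')$ times the probability that a Brownian bridge between $u$ and $u'$ is at most $L$ at one prescribed time and nonnegative at a second. For $u,u'\in J=[L/3,2L/3]$ this probability tends to $1$ uniformly. So the spectral radius is at least $(1-o(1))\,\|\mathbf 1_J\mathsf G_{2\alpha+\beta}\mathbf 1_J\|$, which tends to $1$.

Finally, differentiating $\log\det T_K$ with respect to the symbol gives $2\pi K\rho_K(\varphi)=\sigma(e^{i\varphi})W_K(-e^{i\varphi})$. At $\varphi=\pi$ this is the stated identity, and by (2.4)
$$2\pi\rho_K(\pi)=\frac1K\sum_{k<K}\eta_k^{-1}U_k(1)V_k(1).$$
The terms lie in $[0,1]$. For $k\sim\kappa K$ they tend to $1$ if $\kappa>\gamma/\gamma_{\rm sv}$, by Lemma 2.2, and to $0$ if $0<\kappa<\gamma/\gamma_{\rm sv}$, by (B.1). Dominated convergence completes the proof. ∎
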